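\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cT{\mathcal T}
\def\R{\mathbb R}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf Sharp convergence rates of the semi-proximal ADMM for linearly constrained sparse group square-root Lasso problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Tang solve linearly constrained sparse group square-root Lasso problems by an augmented Lagrangian method (ALM), and observe that it is much faster than the semi-proximal ADMM. We determine the worst-case asymptotic rates of this ADMM, with fixed parameters, on feasible instances with a nonzero regularizer. They are governed by the nullity $d$ of the generalized Hessian of Wang and Tang at the limit point. If $d=0$, convergence is linear. If $d\ge1$ and $\alpha=1/(2^{d+1}-2)$, then the dual error is $O(k^{-\alpha})$, the distance to the primal solution set is $O(k^{-1/2-\alpha})$, and the KKT residual is $O(k^{-1-\alpha})$. For each $d\ge1$, an explicit problem with $d$ equality constraints attains all three orders. The starting point can be the origin if one constraint is suitably scaled. Thus the residual is $o(1/k)$ on each instance, and no exponent larger than one is valid for the whole class. In contrast, the outer iterations of the exact ALM converge linearly on the whole class.
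\end{abstract}

\section{Introduction}

The subject of this paper is the linearly constrained sparse group square-root Lasso (cssLasso) problem
\begin{equation}\label{eq:css}
\min_{x\in\R^n}\Big\{\norm{\cA x-b}+\lambda_1\sum_{j=1}^J\omega_j\norm{x_{G_j}}+\lambda_2\norm{x}_1\ \Big|\ \cB_Ex=c_E,\ \cB_Ix\ge c_I\Big\}.
\end{equation}
Here $\cA$, $\cB_E$, $\cB_I$ are matrices with $m$, $m_E$, $m_I$ rows, the groups $G_1,\dots,G_J$ partition $\{1,\dots,n\}$, $\omega_j>0$, and $\lambda_1,\lambda_2\ge0$. The model combines the square-root loss of Belloni, Chernozhukov and Wang \cite{BCW} with the sparse group penalty of Friedman, Hastie and Tibshirani \cite{FHT} and with linear prior information.

Wang and Tang \cite{WT} proposed a semismooth Newton based augmented Lagrangian method (ALM) for the dual of \eqref{eq:css}. They characterized the positive definiteness of a generalized Hessian $\widehat H$ by constraint nondegeneracy, and obtained linear rates for the ALM under error bound hypotheses. In their experiments the semi-proximal alternating direction method of multipliers (ADMM) of Fazel et al.\ \cite{FPST} usually fails to reach the required accuracy. We ask how large the gap between the two methods can be, and what the kernel of $\widehat H$ says about it.

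Han, Sun and Zhang \cite{HSZ} proved that the semi-proximal ADMM converges linearly when the KKT mapping is metrically subregular. Conditions of this type have been verified for the unconstrained sparse group Lasso by Yuan, Zeng and Zhang \cite{YZZ} (see also Li and Li \cite{LL}), and for the square-root clustered Lasso by Wang, Xiao and Shi \cite{WXS}. Without regularity, the fixed-point residual of the classical method is $o(k^{-1/2})$, and Davis and Yin \cite{DY} showed that this exponent is optimal in Hilbert space. Chen et al.\ \cite{CSYZZ} recently obtained a lower bound of order $k^{-1/2}$ in fixed dimension, with an instance that depends on $k$. Accelerated variants reach $O(1/k)$ or $o(1/k)$ \cite{SYZZ}. Between these regimes, Borwein, Li and Tam \cite{BLT} showed that a H\"older error bound with exponent $\gamma<1$ gives the rate $O(k^{-\gamma/(2-2\gamma)})$ for the iterates of an averaged operator. Bauschke et al.\ \cite{BDNP} computed exact rates of the Douglas--Rachford method for some feasibility problems in the plane.

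We find the exact worst-case exponents for \eqref{eq:css}. Assume that the problem is feasible, that $\lambda_1+\lambda_2>0$, and that the ADMM parameters are fixed. Let $d$ be the nullity of $\widehat H$ at the limit of the iteration. Convergence is linear if $d=0$. Otherwise Theorem \ref{thm:upper} bounds the dual error, the primal error and the KKT residual of the $k$th iterate by instance-dependent multiples of
\begin{equation}\label{eq:rates}
k^{-\alpha},\qquad k^{-1/2-\alpha},\qquad k^{-1-\alpha},\qquad\text{where }\alpha=\frac1{2^{d+1}-2}.
\end{equation}
Theorem \ref{thm:lower} gives a problem with $d$ constraints on which all three orders are attained for all large $k$, from an open set of starting points. On that problem the route through H\"older regularity can give at best $k^{-\alpha/2}$ for the iterates.

Our error bounds adapt known arguments. The primal one follows Zhou and So \cite{ZS}. The dual one, and the repeated squaring in our example, follow Wang and Pang \cite{WP} and Sturm \cite{Sturm}. The main new step is a tail estimate for the residuals (Proposition \ref{prop:tail}), which gains a factor $k^{-1/2}$ over the usual argument. It also makes the residuals summable, and this is what allows us to prove the matching lower bound.

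Section \ref{sec:prelim} fixes the formulation, and Section \ref{sec:eb} proves the error bounds. Section \ref{sec:admm} describes the algorithm. Section \ref{sec:theory} contains the upper bounds, the lower bounds and the comparison with the ALM. Section \ref{sec:concl} concludes.

\subsection{Additional notations}

We write $\Pi_C$ for the projection onto a closed convex set $C$, and $B_2$, $B_\infty$ for the unit balls of $\norm\cdot$, $\norm\cdot_\infty$. For $Q\succeq0$, let $\ip ab_Q=\ip a{Qb}$ and $\norm a_Q^2=\ip aa_Q$. For a sequence, $\Delta a^k=a^k-a^{k-1}$. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the data, the parameters, the starting point and the reference solution, but not on $k$ or on the point being estimated.

\section{Preliminaries}\label{sec:prelim}

The following condition is in force throughout.

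\begin{assumption}\label{ass}
Problem \eqref{eq:css} is feasible and $\lambda_1+\lambda_2>0$.
\end{assumption}

Let $p$ be the regularizer in \eqref{eq:css}. With the slack variables of \cite{WT}, put
\[
X=(x,y,z),\qquad NX=(\cA x-y,\ \cB_Ex,\ \cB_Ix+z),\qquad c=(b,c_E,c_I).
\]
Let $P(X)=p(x)+\norm y$ if $z\le0$, and $P(X)=+\infty$ otherwise. We call $X_j=x_{G_j}$ $(j\le J)$ and $X_{J+1}=y$ the \emph{blocks} of $X$. Then $P$ is the support function of
\[
C=C_1\times\dots\times C_{J+1}\times\R^{m_I}_+,\qquad C_j=\rho_jB_2+\mu_jB_\infty,
\]
where $(\rho_j,\mu_j)=(\lambda_1\omega_j,\lambda_2)$ for $j\le J$ and $(\rho_{J+1},\mu_{J+1})=(1,0)$. Collect the dual variables of \cite{WT} as $\nu=(u,v_E,v_I)$ and $S=(s,w,-\hat v_I)$. The primal and dual problems are
\[
(P)\ \ \min\{P(X)\mid NX=c\},\qquad (D)\ \ \min\{\ip c\nu\mid N^*\nu+S=0,\ S\in C\}.
\]

The relation $S\in\partial P(X)$ means that $S$ maximizes $\ip\cdot X$ over $C$, or equivalently that $S=\Pi_C(S+X)$. Hence the KKT points are the zeros of
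\[
\Res(X,\nu,S)=\norm{NX-c}+\norm{N^*\nu+S}+\norm{S-\Pi_C(S+X)}.
\]
The stopping measure $\eta_{kkt}$ of \cite{WT} satisfies $\eta_{kkt}\lesssim\Res$. When $m_I=0$, the two are equivalent on bounded sets.

The objective of \eqref{eq:css} is finite and coercive, and its constraints are polyhedral. So the solution set $\Omega_P$ of $(P)$ is nonempty and compact, and the set $\Omega_D$ of optimal $\nu$ is nonempty. The KKT points are the triples $(\bar X,\bar\nu,-N^*\bar\nu)$ with $(\bar X,\bar\nu)\in\Omega_P\times\Omega_D$.

\begin{definition}\label{def:index}
Let $(\bar X,\bar\nu,\bar S)$ be a KKT point. Let $\cD$ be the space of all $(u,v_E,v_I)$ such that
\[
(\cA^*u+\cB_E^*v_E+\cB_I^*v_I)_i=0\ \text{ if }\bar x_i\ne0,\qquad (v_I)_i=0\ \text{ if }\bar z_i<0,\qquad u=0\ \text{ if }\bar y\ne0.
\]
The \emph{nullity} of the point is $d=\dim\cD$. A block $j$ is \emph{critical} if $\rho_j>0$, $\bar X_j=0$, and $\bar S_j$ lies on the boundary of $C_j$. The \emph{index} $\ell$ of the point is the smaller of $d$ and the number of critical blocks.
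\end{definition}

If $\bar y\ne0$, as assumed in \cite{WT}, then $d\le m_E+m_I$ and $\cD$ is the kernel of the matrix $\widehat H$ in \cite[Theorem 5.1]{WT}. Indeed, in the notation used there, $V_1$ is positive definite, $V_2^0$ is positive semidefinite with kernel the vectors vanishing on $\supp(\bar x)$, and $V_3^0$ selects the indices with $\bar z_i<0$. The identity $\cD=\ker\widehat H$ remains true for $\bar y=0$ with the choice $V_1=0$ of \cite[Section 6]{WT}. Our proofs use only Definition \ref{def:index}.

We repeatedly use Hoffman's lemma \cite{Hoffman}: the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation.

\section{Error bounds for $(P)$ and $(D)$}\label{sec:eb}

It is important to keep the infeasibility and the complementarity gap separate, because they enter with different powers.

\begin{proposition}\label{prop:eb}
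Let $(\bar X,\bar\nu,\bar S)$ be a KKT point of index $\ell$.

(i) For $Y$ in a bounded subset of $\operatorname{dom}P$,
\[
\dist(Y,\Omega_P)\lesssim\norm{NY-c}+\big(P(Y)-\ip{\bar S}Y\big)^{1/2}.
\]

(ii) For $(\nu,S)$ near $(\bar\nu,\bar S)$ with $S\in C$,
\[
\dist(\nu,\Omega_D)^{2^\ell}\lesssim\norm{N^*\nu+S}+\ip{\bar S-S}{\bar X}^{1/2}.
\]
\end{proposition}

\begin{proof}
For $S\in C$ write $S_j=a_j+b_j$ with $a_j\in\rho_jB_2$ and $b_j\in\mu_jB_\infty$. Let the subscript $z$ denote the last $m_I$ coordinates. For $Y\in\operatorname{dom}P$,
\begin{equation}\label{eq:split}
P(Y)-\ip SY=\sum_j\big(\rho_j\norm{Y_j}-\ip{a_j}{Y_j}\big)+\sum_j\big(\mu_j\norm{Y_j}_1-\ip{b_j}{Y_j}\big)+\ip{S_z}{-Y_z},
\end{equation}
and every term is nonnegative.

(i) Take $S=\bar S$. Each term of \eqref{eq:split} vanishes on a polyhedral cone, and on bounded sets it dominates a multiple of the squared distance to that cone. For the polyhedral terms this follows from Hoffman's lemma. For a Euclidean term with $\norm{a_j}<\rho_j$, the cone is $\{Y_j=0\}$ and the claim is clear. If $\norm{a_j}=\rho_j>0$, the cone is $\{Y_j\in\R_+a_j\}$, and
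\[
2\norm{Y_j}\big(\rho_j\norm{Y_j}-\ip{a_j}{Y_j}\big)=\rho_j\big\|Y_j-\norm{Y_j}a_j/\rho_j\big\|^2.
\]
The set $\Omega_P$ is the intersection of these cones with $\{NY=c,\ Y_z\le0\}$. Hoffman's lemma now gives (i).

(ii) Denote the right-hand side by $\delta$. We may assume $\delta\le1$.

\emph{Step 1: reduction to the critical blocks.} We have $\Omega_D=\{\nu\mid-N^*\nu\in\partial P(\bar X)\}$. Take $Y=\bar X$ in \eqref{eq:split}, so that each term is at most $\delta^2$. If $\bar X_j\ne0$, then
\[
\Big\|a_j-\rho_j\frac{\bar X_j}{\norm{\bar X_j}}\Big\|^2\le\frac{2\rho_j}{\norm{\bar X_j}}\big(\rho_j\norm{\bar X_j}-\ip{a_j}{\bar X_j}\big)\lesssim\delta^2.
\]
The other terms control the entries of $b_j$ and $S_z$ on the support of $\bar X$. Therefore $\dist(S,\partial P(\bar X))\lesssim\delta$, and the same bound holds with $-N^*\nu$ in place of $S$.

The set $\partial P(\bar X)$ is a product. Its factors are polyhedral, except for the sets $C_j$ with $\bar X_j=0$ and $\rho_j>0$. Let $K_0$ be the polyhedron of those $\nu$ that satisfy the conditions from all the other factors. Then $\bar\nu\in K_0\subset\bar\nu+\cD$. Among the exceptional factors, only the critical ones restrict $\nu$ near $\bar\nu$. Let $I_0$ be the set of critical blocks. For $j\in I_0$, put
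\[
\pi_j(\nu)=(\mathrm{Id}-\Pi_{\mu_jB_\infty})\big(-(N^*\nu)_j\big),\qquad\phi_j(\nu)=\norm{\pi_j(\nu)}^2-\rho_j^2.
\]
The function $\phi_j$ is convex and continuously differentiable, and $\phi_j(\bar\nu)=0$. Near $\bar\nu$, the set $\Omega_D$ coincides with
\[
\Omega'=\{\nu\in K_0\mid\phi_j(\nu)\le0\text{ for all }j\in I_0\}.
\]
By Hoffman's lemma, projecting $\nu$ onto $K_0$ moves it by $O(\delta)$. It therefore suffices to bound $\dist(\nu,\Omega')$ when $\nu\in K_0$ is near $\bar\nu$ and $\phi_j(\nu)\lesssim\delta$ for $j\in I_0$.

\emph{Step 2: a chain of polyhedra.} We construct polyhedra $K_i\ni\bar\nu$ and index sets $I_i$, independent of $\nu$, such that $\phi_j=0$ on $K_i$ for $j\in I_0\setminus I_i$. Stop if some point of $K_i$ satisfies $\phi_j<0$ for all $j\in I_i$; this includes the case $I_i=\emptyset$. Otherwise the convex theorem of the alternative \cite[Theorem 21.1]{Rock70} gives $\gamma_j\ge0$, not all zero, with $\phi=\sum_{j\in I_i}\gamma_j\phi_j\ge0$ on $K_i$. Put
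\[
K_{i+1}=\{\nu'\in K_i\mid\pi_j(\nu')=\pi_j(\bar\nu)\text{ whenever }\gamma_j>0\},\qquad I_{i+1}=\{j\in I_i\mid\gamma_j=0\}.
\]
The construction stops at some $i_*\le|I_0|$.

The map $\mathrm{Id}-\Pi_{\mu_jB_\infty}$ is coordinatewise soft thresholding. So the equation $\pi_j(\nu')=\pi_j(\bar\nu)$ confines $-(N^*\nu')_j$ to a box, and for $\nu'$ near $\bar\nu$ the distance to this box is $\norm{\pi_j(\nu')-\pi_j(\bar\nu)}$. In particular, $K_{i+1}$ is a polyhedron. The squared distance to a convex set is convex with a $2$-Lipschitz gradient, and hence
\[
\phi(\nu')\ge\ip{\nabla\phi(\bar\nu)}{\nu'-\bar\nu}+\sum_j\gamma_j\norm{\pi_j(\nu')-\pi_j(\bar\nu)}^2.
\]
The linear term is nonnegative on $K_i$, because $\bar\nu$ minimizes $\phi$ there. Hoffman's lemma gives $\dist(\nu',K_{i+1})\lesssim\phi(\nu')^{1/2}$ for $\nu'\in K_i$ near $\bar\nu$.

Let $\delta_i=\max\{\delta,\dist(\nu,K_i)\}$, so that $\delta=\delta_0\le\delta_1\le\cdots$. Taking $\nu'=\Pi_{K_i}(\nu)$, we obtain
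\begin{equation}\label{eq:sqrt}
\delta_{i+1}\lesssim\delta_i^{1/2}.
\end{equation}
Now move $\Pi_{K_{i_*}}(\nu)$ a fraction $O(\delta_{i_*})$ of the way to the point that stopped the construction. By convexity this produces a point of $\Omega'$. Thus $\dist(\nu,\Omega')\lesssim\delta_{i_*}$.

\emph{Step 3: at most $d$ square roots are needed.} Near $\bar\nu$, only those inequalities of $K_i$ that are active at $\bar\nu$ can be violated. Hence $\dist(\nu,K_i)\asymp L_i(\nu-\bar\nu)\ge0$ for a linear functional $L_i$ on $\cD$. This functional depends on $\nu$, but belongs to a fixed finite set containing $0$. If $L_{i+1}$ lies in the span of $L_1,\dots,L_i$, then $\delta_{i+1}\lesssim\delta_i$, because only finitely many linear relations are involved. The span grows at most $d$ times. So \eqref{eq:sqrt} is needed for at most $\min\{d,i_*\}\le\ell$ indices, and $\delta_{i_*}\lesssim\delta^{1/2^\ell}$.
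\end{proof}

If $S\in\partial P(Y)$, the two nonnegative gaps in Proposition \ref{prop:eb} add up to $\ip{Y-\bar X}{S-\bar S}$. For such triples $(Y,\nu,S)$ near the KKT point we therefore have
\begin{equation}\label{eq:mixed}
\dist\big((Y,\nu),\Omega_P\times\Omega_D\big)^{2^{\ell+1}}\lesssim\norm{NY-c}^2+\norm{N^*\nu+S}^2+\ip{Y-\bar X}{S-\bar S}.
\end{equation}

\section{The semi-proximal ADMM for $(D)$}\label{sec:admm}

Let $T\succeq0$ be such that $M=NN^*+T$ is positive definite.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm sPADMM:} Fix $\sigma>0$, $\tau\in(0,2)$ and any $(X^0,\nu^0,S^0)$. For $k=1,2,\dots$:
\begin{description}
\item[Step 1.] Solve $M\nu^k=T\nu^{k-1}+N(\sigma^{-1}X^{k-1}-S^{k-1})-\sigma^{-1}c$, and set
\[
S^k=\Pi_C(\sigma^{-1}X^{k-1}-N^*\nu^k).
\]
\item[Step 2.] Set $X^k=X^{k-1}-\tau\sigma(N^*\nu^k+S^k)$.
\end{description}}}
\bigskip

The method of \cite[Section 7.1]{WT} is the case $\tau<(1+\sqrt5)/2$ and
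\begin{equation}\label{eq:T}
T=\operatorname{Diag}(0,\ \tilde\tau\sigma^{-2}I,\ 0).
\end{equation}
Step lengths up to $2$ are known to be admissible in related schemes with a linear block \cite{GM,CLST}. We include a convergence proof because we need the identities behind it.

Dividing $X^k$ and $c$ by $\sigma$, with $T$ unchanged, reduces the algorithm to $\sigma=1$. We use this normalization in all proofs about the ADMM. Define
\[
R^k=N^*\nu^k+S^k,\quad Y^k=X^{k-1}-R^k,\quad W^k=M^{-1}(T\nu^k-NS^k),\quad Q=I-N^*M^{-1}N.
\]
Then $0\preceq Q\preceq I$, and $Q$ is the identity on $\ker N$. Substitution into the algorithm gives, for $k\ge1$,
\begin{gather}
S^k\in\partial P(Y^k),\qquad NY^k-c=M\Delta W^k,\qquad N^*W^k+S^k=QR^k,\label{eq:sys}\\
X^k-Y^k=(1-\tau)R^k,\qquad\nu^k-W^k=M^{-1}NR^k,\qquad\Delta Y^{k+1}=(1-\tau)R^k-R^{k+1}.\label{eq:aux}
\end{gather}

Given a KKT point, write $\hat X^k=X^k-\bar X$, $\hat Y^k=Y^k-\bar X$, $\hat W^k=W^k-\bar\nu$ and $\hat S^k=S^k-\bar S$. Put
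\[
D_k^2=\tau^{-1}\norm{\hat X^k}_Q^2+\norm{\hat W^k}_M^2,\qquad r_k^2=\tau\norm{R^k}_Q^2+\norm{\Delta W^k}_M^2,\qquad g_k=\ip{\hat Y^k}{\hat S^k}\ge0.
\]
Thus $D_k$ and $r_k$ are the values of one seminorm at $(\hat X^k,\hat W^k)$ and at $(\Delta X^k,\Delta W^k)$. By \eqref{eq:sys},
\begin{equation}\label{eq:feas}
\norm{NY^k-c}+\norm{N^*W^k+S^k}\lesssim r_k.
\end{equation}

\begin{lemma}\label{lem:energy}
For every KKT point,
\begin{align}
D_{k-1}^2-D_k^2&=2g_k+(2-\tau)\norm{R^k}_Q^2+\norm{\Delta W^k}_M^2&&(k\ge1),\label{eq:E1}\\
r_{k-1}^2-r_k^2&=2\ip{\Delta Y^k}{\Delta S^k}+(2-\tau)\norm{\Delta R^k}_Q^2+\norm{\Delta^2W^k}_M^2&&(k\ge2).\label{eq:E2}
\end{align}
Both $D_k$ and $r_k$ are nonincreasing. Moreover, for a constant $c_\tau$ depending only on $\tau$,
\begin{equation}\label{eq:basic}
r_k\le2D_{k-1},\qquad g_k\le r_kD_{k-1},\qquad\norm{\hat Y^k}+\norm{\hat S^k}\le c_\tau D_{k-1}.
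\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sys}, $\hat S^k=QR^k-N^*\hat W^k$ and $N\hat Y^k=M\Delta W^k$. Hence
\[
g_k=\ip{\hat X^{k-1}-R^k}{R^k}_Q-\ip{\Delta W^k}{\hat W^k}_M.
\]
Expanding the squared seminorms of $\hat X^k=\hat X^{k-1}-\tau R^k$ and $\hat W^{k-1}=\hat W^k-\Delta W^k$ gives \eqref{eq:E1}. Differences of consecutive iterates satisfy the same linear relations as the hatted variables, so the same computation gives \eqref{eq:E2}. All terms on the right are nonnegative because $\partial P$ is monotone.

The first two bounds in \eqref{eq:basic} follow from $D_{k-1}-D_k\le r_k\le D_{k-1}+D_k$ and \eqref{eq:E1}. For the third, use the formula for $\hat S^k$, the identity $\hat Y^k=Q(\hat X^{k-1}-R^k)+N^*\Delta W^k$, and the inequalities $\norm{Qa}\le\norm a_Q$ and $\norm{N^*a}\le\norm a_M$.
\end{proof}

\begin{lemma}\label{lem:conv}
The sequences $(X^k,\nu^k,S^k)$ and $(Y^k,W^k,S^k)$ converge to the same KKT point, and
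\begin{equation}\label{eq:transfer}
\norm{X^k-Y^k}+\norm{\nu^k-W^k}+\Res(X^k,\nu^k,S^k)\lesssim r_k+\norm{R^k}.
\end{equation}
If $r_k=O(k^{-\beta})$ with $\beta>0$, or if $r_k$ decays geometrically, then the same is true of $\norm{R^k}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:energy}, $r_k\to0$ and $(Y^k,W^k,S^k)$ is bounded. A cluster point is a KKT point by \eqref{eq:sys} and \eqref{eq:feas}. For this point, $D_k\to0$ along a subsequence, and hence along the whole sequence. By \eqref{eq:basic}, $(Y^k,W^k,S^k)$ converges to it.

Relations \eqref{eq:sys} and \eqref{eq:aux} give \eqref{eq:transfer}, and also
\[
NR^{k+1}=(1-\tau)NR^k-M\Delta^2W^{k+1},\qquad R^k=QR^k+N^*M^{-1}NR^k.
\]
Thus $\norm{NR^{k+1}}\le|1-\tau|\norm{NR^k}+O(r_k)$ and $\norm{R^k}\lesssim r_k+\norm{NR^k}$. Since $|1-\tau|<1$, we get $R^k\to0$ with the stated rates.
\end{proof}

\section{Theoretical results}\label{sec:theory}

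From now on, the KKT point used in $D_k$, $g_k$ and the hatted variables is the limit of the iteration. We first estimate the tail of $\sum r_k^2$. We then derive the rates \eqref{eq:rates}, show that they are attained, and compare them with the ALM.

\subsection{A tail estimate for the residuals}

Summing \eqref{eq:E1} and \eqref{eq:E2} gives
\begin{equation}\label{eq:sums}
\sum_{j>k}(r_j^2+g_j)\lesssim D_k^2,\qquad\sum_{j>k}\norm{\Delta R^j}_Q^2\lesssim r_k^2.
\end{equation}
The first bound yields only $r_{2k}\lesssim D_k/\sqrt k$. The next result replaces one factor $D_k$ by $r_k$.

\begin{proposition}\label{prop:tail}
For $k\ge1$ we have $\sum_{j>k}r_j^2\lesssim r_kD_{k-1}$.
\end{proposition}

\begin{proof}
We compare both parts of $\sum_{j>k}r_j^2$ with
\[
\Lambda_k=\sum_{j>k}\ip{\Delta R^j}{\hat Y^j}_Q.
\]
Insert $\hat Y^j=\hat X^{j-1}-R^j$ and sum by parts. This shows that the series converges and that
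\[
\Lambda_k=\tau\sum_{j>k}\norm{R^j}_Q^2-\ip{R^k}{\hat X^k}_Q+\frac12\norm{R^k}_Q^2-\frac12\sum_{j>k}\norm{\Delta R^j}_Q^2.
\]
By \eqref{eq:basic} and \eqref{eq:sums},
\begin{equation}\label{eq:part1}
\tau\sum_{j>k}\norm{R^j}_Q^2\le\Lambda_k+O(r_kD_{k-1}).
\end{equation}
Next, \eqref{eq:sys} gives $\ip{\Delta S^j}{\hat Y^j}=\ip{\Delta R^j}{\hat Y^j}_Q-\norm{\Delta W^j}_M^2$ for $j\ge2$. Since $S^j$ maximizes $\ip\cdot{Y^j}$ over $C$, we have $\ip{\Delta S^j}{Y^j}\ge0$. Therefore
\begin{equation}\label{eq:part2}
\sum_{j>k}\norm{\Delta W^j}_M^2\le\Lambda_k+\ip{\bar S-S^k}{\bar X}\le\Lambda_k+g_k\le\Lambda_k+r_kD_{k-1}.
\end{equation}

It remains to prove $\Lambda_k\lesssim r_kD_{k-1}$. Let $\Pi$ be the orthogonal projector onto the span of $\Omega_P-\bar X$. This span lies in $\ker N$, so $\Pi Q=Q\Pi=\Pi$ and $\Pi N^*=0$. Hence $\Pi R^j=\Pi\hat S^j$ and $\norm{\Pi R^j}\lesssim r_j$. By Proposition \ref{prop:eb}(i),
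\[
\norm{(I-\Pi)\hat Y^j}^2\le\dist(Y^j,\Omega_P)^2\lesssim r_j^2+g_j.
\]
The Cauchy--Schwarz inequality and \eqref{eq:sums} now give
\[
\sum_{j>k}\big|\ip{\Delta R^j}{(I-\Pi)\hat Y^j}_Q\big|\lesssim r_kD_k.
\]
After summation by parts, the remaining part of $\Lambda_k$ is
\[
\sum_{j>k}\ip{\Pi\Delta R^j}{\hat Y^j}=-\ip{\Pi R^k}{\hat Y^{k+1}}-\sum_{j>k}\ip{\Pi R^j}{\Pi\Delta Y^{j+1}}.
\]
The first term on the right is $O(r_kD_k)$. By \eqref{eq:aux}, $\norm{\Pi\Delta Y^{j+1}}\lesssim r_k$ for $j>k$. So it suffices to show
\begin{equation}\label{eq:l1}
\sum_{j>k}\norm{\Pi R^j}\lesssim D_k.
\end{equation}

Fix $X'\in\Omega_P$ and put $U=X'-\bar X$. Since $\bar S\in\partial P(X')$,
\[
\ip{R^j}U=\ip{S^j-\bar S}{X'}+\ip{\bar S-S^j}{\bar X}\le g_j.
\]
It follows that $|\ip{R^j}U|\le2g_j-\ip{R^j}U$. Also $\sum_{j>k}\ip{R^j}U=\tau^{-1}\ip{\hat X^k}U_Q$. Therefore
\[
\sum_{j>k}|\ip{R^j}U|\lesssim D_k^2+D_k\lesssim D_k.
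\]
Finitely many such vectors $U$ span the range of $\Pi$, which proves \eqref{eq:l1}. Adding \eqref{eq:part1} and \eqref{eq:part2} completes the proof.
\end{proof}

\subsection{Convergence rates of the semi-proximal ADMM}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, run Algorithm sPADMM from any starting point. Let its limit $(\bar X,\bar\nu,\bar S)$ have index $\ell$. If $\ell=0$, the iterates and the residuals converge R-linearly. If $\ell\ge1$ and $\alpha=1/(2^{\ell+1}-2)$, then
\begin{align*}
\norm{(X^k,\nu^k,S^k)-(\bar X,\bar\nu,\bar S)}&=O(k^{-\alpha}),\\
\dist(X^k,\Omega_P)&=O(k^{-1/2-\alpha}),\\
\Res(X^k,\nu^k,S^k)&=O(k^{-1-\alpha}).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:energy}, the seminorm distance from $(X^j,W^j)$ to each point of $\Omega_P\times\Omega_D$ is nonincreasing in $j$. Letting $j\to\infty$ and using the triangle inequality, we see that $D_k$ is at most twice the seminorm distance from $(X^k,W^k)$ to any such point. Thus
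\[
D_k\lesssim r_k+\dist\big((Y^k,W^k),\Omega_P\times\Omega_D\big).
\]
For large $k$, \eqref{eq:mixed}, \eqref{eq:feas} and \eqref{eq:E1} give
\begin{equation}\label{eq:rec}
D_k^{2^{\ell+1}}\lesssim r_k^2+g_k\lesssim D_{k-1}^2-D_k^2.
\end{equation}
If $\ell=0$, then $D_k$ decays geometrically, and \eqref{eq:basic} and Lemma \ref{lem:conv} finish the proof.

Let $\ell\ge1$. For large $k$ with $D_k>0$, the increment $D_k^{-1/\alpha}-D_{k-1}^{-1/\alpha}$ is bounded below by a positive constant. This is immediate if $D_{k-1}\ge2D_k$, and otherwise it follows from \eqref{eq:rec} and the mean value theorem. Hence $D_k=O(k^{-\alpha})$.

Since $r_k$ is nonincreasing, Proposition \ref{prop:tail} gives $kr_{2k}^2\lesssim r_kk^{-\alpha}$. For $\beta_k=k^{1+\alpha}r_k$ this reads $\beta_{2k}^2\lesssim\beta_k$, so $\beta_k$ is bounded along the powers of two. By monotonicity and Lemma \ref{lem:conv},
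\begin{equation}\label{eq:rk}
r_k+\norm{R^k}=O(k^{-1-\alpha}).
\end{equation}
Proposition \ref{prop:eb}(i) and \eqref{eq:basic} then give
\[
\dist(Y^k,\Omega_P)\lesssim r_k+(r_kD_{k-1})^{1/2}=O(k^{-1/2-\alpha}).
\]
The three bounds follow from \eqref{eq:basic} and \eqref{eq:transfer}.
\end{proof}

Since $\ell\le d$, the theorem implies the bounds \eqref{eq:rates}. It also gives linear convergence for the sum-to-zero constraint of \cite{WT} whenever $\bar x\ne0$ and $\bar y\ne0$, because then $d=0$.

\subsection{An example that attains the rates}

Fix $d\ge1$. Take one scalar group $x_0$ and $d$ groups $x_1,\dots,x_d\in\R^2$. Put
\[
e=\tfrac15(3,4),\qquad f=\tfrac15(-4,3),\qquad\xi_j=\ip e{x_j},\qquad\eta_j=\ip f{x_j}.
\]
For $\vartheta>0$, consider the problem
\begin{equation}\label{eq:ex}
\begin{aligned}
\min_x\quad&\Big\|\Big(3x_0-5,\ \tfrac{18}5\xi_1-2,\ -1\Big)\Big\|+\sum_{j=0}^d\big(\norm{x_j}+\norm{x_j}_1\big)\\
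\text{s.t.}\quad&\eta_j-12\xi_{j+1}=0\quad(1\le j<d),\qquad\vartheta\eta_d=0.
\end{aligned}
\end{equation}
This is \eqref{eq:css} with $m=3$, $n=2d+1$, $m_E=d$, $m_I=0$ and $\lambda_1=\lambda_2=\omega_j=1$. The factor $\vartheta$ leaves the problem unchanged and affects the algorithm only through the proximal term.

\begin{theorem}\label{thm:lower}
Problem \eqref{eq:ex} has a unique KKT point. At this point $\bar x\ne0$ and $\bar y\ne0$, and the nullity and the index equal $d$. Fix $\sigma>0$, $\tau\in(0,2)$ and $\tilde\tau\ge0$. Let $T$ be given by \eqref{eq:T}, and let $\alpha=1/(2^{d+1}-2)$. There is a nonempty open set of starting points from which Algorithm sPADMM satisfies, for all large $k$,
\[
\norm{\nu^k-\bar\nu}\asymp k^{-\alpha},\qquad\norm{x^k-\bar x}\asymp k^{-1/2-\alpha},\qquad\Res(X^k,\nu^k,S^k)\asymp k^{-1-\alpha}.
\]
This set contains the origin if $\tilde\tau=0$. It also contains the origin if $\tilde\tau>0$ and $\vartheta$ is large enough in terms of $(d,\sigma,\tau,\tilde\tau)$.
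\end{theorem}

\begin{proof}
Write $v_E=(v_1,\dots,v_d)$. Replacing $v_d$ by $\vartheta v_d$, we may assume that $\vartheta=1$ and that the last diagonal entry of $T$ is $\theta=\tilde\tau/(\sigma\vartheta)^2$. The matrix $N$ has full row rank, so $M\succ0$ for every $\theta\ge0$.

\emph{Step 1: the solution.} Let $s^\circ=(1,1)+e$. Then $\ip e{s^\circ}=12/5$ and $\ip f{s^\circ}=-1/5$. The equation $N^*\nu+S=0$ reads
\begin{equation}\label{eq:dualex}
w=u,\quad s_0=-3u_1,\quad\ip e{s_1}=-\tfrac{18}5u_2,\quad\ip f{s_j}=-v_j,\quad\ip e{s_{j+1}}=12v_j\ \ (j<d).
\end{equation}
A KKT point is therefore given by
\[
\bar x=(1,0,\dots,0),\quad\bar y=-(2,2,1),\quad\bar u=\bar w=\bar y/3,\quad\bar s_0=2,\quad\bar s_j=s^\circ,\quad\bar v_j=\tfrac15\quad(j\ge1).
\]
The groups $1,\dots,d$ are critical, and $\cD=\{0\}\times\R^d$.

For $1\le j\le d$, the set $C_j$ coincides within distance $1/2$ of $s^\circ$ with the unit disc centered at $(1,1)$. Put
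\[
t_j=\ip f{s_j}+\tfrac15,\qquad h_j=\tfrac{12}5-\ip e{s_j},\qquad\psi(t)=1-\sqrt{1-t^2}\in[t^2/2,\,t^2].
\]
In this neighborhood, $s_j$ is a subgradient of the group penalty at $x_j$ if and only if, with $a_j=\norm{x_j}$,
\begin{equation}\label{eq:local}
h_j\ge\psi(t_j),\qquad a_j\big(h_j-\psi(t_j)\big)=0,\qquad(\xi_j,\eta_j)=a_j\Big(\sqrt{1-t_j^2},\ t_j\Big).
\end{equation}

Every dual solution has $u=\bar u$, so $h_1=0$ and $h_{j+1}=12t_j$. Near $\bar\nu$ this forces $t_1=\dots=t_d=0$. By convexity the dual solution is unique. Every primal solution has $y\in\R_+\bar u$ and $y_3=-1$, so $y=\bar y$, $x_0=1$ and $\xi_1=0$. It also has $\eta_j=0$ for all $j$ by \eqref{eq:local}. The constraints then give $x=\bar x$.

We now normalize $\sigma=1$. This rescales $b$ and $\bar X$ and leaves the dual solution unchanged. The upper bounds, including \eqref{eq:rk}, hold by Theorem \ref{thm:upper}.

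\emph{Step 2: the last group is very small.} In this step $k$ is large, all coordinates refer to $(Y^k,W^k,S^k)$, and $r=r_k$. Relations \eqref{eq:local} hold exactly, as do $s_0=2$ and $w=y/\norm y$. By \eqref{eq:feas}, the primal constraints and \eqref{eq:dualex} hold up to $O(r)$. Hence
\begin{equation}\label{eq:chain}
h_{j+1}=12t_j+O(r),\qquad a_{j+1}\lesssim a_j|t_j|+r\qquad(1\le j<d).
\end{equation}
In the same way, $w_1=\bar w_1+O(r)$ and $h_1=\frac{18}5(w_2-\bar w_2)+O(r)$. The third entry of $\cA x-b$ is a nonzero constant. So the map from $(x_0,\xi_1)$ to the first two entries of $(\cA x-b)/\norm{\cA x-b}$ is a diffeomorphism onto the open unit disc. It follows that
\begin{equation}\label{eq:head}
a_1\lesssim h_1+r,\qquad h_1\lesssim\norm{x-\bar x}+r.
\end{equation}

We claim that
\begin{equation}\label{eq:mass}
a_d\lesssim|t_d|^{1/\alpha}+r.
\end{equation}
If some $a_j$ is zero, then \eqref{eq:chain} gives $a_d\lesssim r$. Otherwise $h_j=\psi(t_j)\le t_j^2$ for all $j$. In that case \eqref{eq:chain} and \eqref{eq:head} give $|t_j|\lesssim|t_d|^{2^{d-j}}+r$ and $a_1\lesssim|t_d|^{2^d}+r$. Consequently
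\[
a_d\lesssim a_1|t_1|\cdots|t_{d-1}|+r\lesssim|t_d|^{2^d+2^{d-1}+\dots+2}+r,
\]
which is \eqref{eq:mass}.

\emph{Step 3: the last multiplier moves slowly.} The last row of $N$ is the unit vector $f$ in group $d$, and it is orthogonal to all other rows. So $M$ is block diagonal with last entry $1+\theta$, and $Q$ acts on this unit vector as multiplication by $q=\theta/(1+\theta)$. For all iterates, define
\[
\zeta_k=\tfrac15-(W^k)_{v_d},\qquad\chi_k=q\ip f{X^k_d},\qquad\eta^k=\ip f{Y^k_d},\qquad t^k=\ip f{S^k_d}+\tfrac15,\qquad a^k=\norm{Y^k_d}.
\]
Relations \eqref{eq:sys} and $X^k=(1-\tau)X^{k-1}+\tau Y^k$ give
\begin{equation}\label{eq:odd}
\zeta_k=\zeta_{k-1}-(1-q)\eta^k,\qquad\chi_k=(1-\tau)\chi_{k-1}+\tau q\eta^k,\qquad t^k+\eta^k=\zeta_{k-1}+\chi_{k-1}.
\end{equation}
Let $a_*=(1-|1-\tau|)/8$, and suppose that for some $k_0\ge0$,
\begin{equation}\label{eq:trap}
c_\tau D_{k_0}<a_*,\qquad|\chi_{k_0}|<\tfrac12|\zeta_{k_0}|.
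\end{equation}
For $k>k_0$, \eqref{eq:basic} shows that $a^k\le a_*$ and that \eqref{eq:local} applies to group $d$. Thus $\eta^k=a^kt^k$ and $t^k=(\zeta_{k-1}+\chi_{k-1})/(1+a^k)$.

If $|\chi_{k-1}|\le|\zeta_{k-1}|/2$, we obtain
\begin{equation}\label{eq:slow}
\tfrac13|\zeta_{k-1}|\le|t^k|\le\tfrac32|\zeta_{k-1}|,\qquad|\zeta_k|\ge\big(1-\tfrac32a^k\big)|\zeta_{k-1}|.
\end{equation}
By the choice of $a_*$, we also obtain
\[
|\chi_k|\le\big(\tfrac12|1-\tau|+3a^k\big)|\zeta_{k-1}|\le\tfrac12|\zeta_k|.
\]
By induction, \eqref{eq:slow} holds and $\zeta_k\ne0$ for all $k>k_0$.

Put $Z_k=|\zeta_k|^{-1/\alpha}$. By \eqref{eq:mass} and \eqref{eq:slow}, $a^k\lesssim1/Z_{k-1}+r_k$. So for some constant $\kappa$ and all large $k$,
\[
Z_k\le\big(1-\tfrac32a^k\big)^{-1/\alpha}Z_{k-1}\le(1+\kappa r_k)Z_{k-1}+\kappa.
\]
By \eqref{eq:rk}, $\sum_kr_k<\infty$. Hence $Z_k=O(k)$, and both $|\zeta_k|$ and $|t^k|$ are $\gtrsim k^{-\alpha}$.

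\emph{Step 4: the three lower bounds under \eqref{eq:trap}.} By \eqref{eq:transfer} and \eqref{eq:rk}, $(X^k,\nu^k)$ and $(Y^k,W^k)$ differ by $O(k^{-1-\alpha})$. Step 3 therefore gives $\norm{\nu^k-\bar\nu}\gtrsim k^{-\alpha}$.

Next apply $h_j\ge t_j^2/2$ and \eqref{eq:chain} successively for $j=d,d-1,\dots,1$. The errors $O(r_k)$ are negligible, since $2^d\alpha=\frac12+\alpha<1+\alpha$. We get $h_1\gtrsim k^{-1/2-\alpha}$. By \eqref{eq:head}, $\norm{x^k-\bar x}\gtrsim k^{-1/2-\alpha}$.

Finally, let $\varepsilon=\Res(X^k,\nu^k,S^k)$, $S'=\Pi_C(S^k+X^k)$ and $Y'=X^k+S^k-S'$. Then $S'\in\partial P(Y')$, and both infeasibilities of $(Y',\nu^k,S')$ are $O(\varepsilon)$. Put $E=\norm{Y'-\bar X}+\norm{\nu^k-\bar\nu}\gtrsim k^{-\alpha}$. We have
\[
\ip{Y'-\bar X}{S'-\bar S}=\ip{Y'-\bar X}{N^*\nu^k+S'}-\ip{NY'-c}{\nu^k-\bar\nu}\lesssim\varepsilon E.
\]
Since the KKT point is unique, \eqref{eq:mixed} gives $E^{2^{d+1}}\lesssim\varepsilon^2+\varepsilon E$. So either $\varepsilon\ge E$ or $\varepsilon\gtrsim E^{2^{d+1}-1}$. In both cases $\varepsilon\gtrsim k^{-1-\alpha}$.

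\emph{Step 5: the starting points.} For fixed $k_0$, the quantities in \eqref{eq:trap} depend continuously on the starting point and on $\theta\ge0$. So the starting points for which \eqref{eq:trap} holds at some $k_0$ form an open set. This set is nonempty: take $X^0=\bar X$, obtain $\nu^0$ by slightly changing the last entry of $\bar\nu$, put $S^0=-N^*\nu^0$, and use $k_0=0$.

Now start at the origin. First set $\theta=0$, keeping the other entries of $T$. Then $\chi_k=0$, $\zeta_0=1/5$, and \eqref{eq:odd} gives $t^k=\zeta_k=\zeta_{k-1}-\eta^k$.

We claim that $\eta^k>0$ implies $t^k>0$, even far from the solution. Write $Y_d^k=\xi e+\eta^kf$ with $\eta^k>0$. The support function $p_d=\norm\cdot+\norm\cdot_1$ of $C_d$ agrees with $\ip{\pm s^\circ}\cdot$ only on the ray $\pm\R_+e$. Also $|\ip e{S_d^k}|\le p_d(e)=12/5$. Therefore
\[
\tfrac{12}5|\xi|-\tfrac15\eta^k\le|\ip{s^\circ}{Y_d^k}|<p_d(Y_d^k)=\ip{S_d^k}{Y_d^k}\le\tfrac{12}5|\xi|+\big(t^k-\tfrac15\big)\eta^k,
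\]
which proves the claim.

It follows by induction that $\zeta_k>0$ for all $k$. Indeed, if $\eta^k>0$ the claim applies, and otherwise $\zeta_k\ge\zeta_{k-1}$. Since $D_k\to0$, condition \eqref{eq:trap} holds at some $k_0$. By continuity it holds at the same $k_0$ for all sufficiently small $\theta>0$, that is, for all sufficiently large $\vartheta$.
\end{proof}

The two theorems determine the worst case for a given number of constraints. Consider problems satisfying Assumption \ref{ass} with $m_E+m_I=d\ge1$ and with $\bar y\ne0$ at every solution. On each of them the ADMM reaches $\eta_{kkt}\le\varepsilon$ within
\[
O\big(\varepsilon^{-(2^{d+1}-2)/(2^{d+1}-1)}\big)
\]
iterations, and the runs in Theorem \ref{thm:lower} need this order. For one, two and three constraints the exponents are $2/3$, $6/7$ and $14/15$.

Along these runs the ratio of the exponents of the error and the residual is $\alpha/(1+\alpha)$. A H\"older error bound in terms of the residual must therefore have exponent $\gamma\le\alpha/(1+\alpha)$. The resulting rate $k^{-\gamma/(2-2\gamma)}$ is at best $k^{-\alpha/2}$, as stated in the introduction.

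\subsection{Comparison with the ALM}

The rate theorem for the ALM in \cite[Theorem 5.4]{WT} assumes Lipschitz error bounds for two operators. The first is $\cT_f=\partial F$, where $F$ is the sum of $P$ and the indicator function of $\{NX=c\}$. The second is the KKT operator $\cT_l$. A standard growth argument shows that the first hypothesis is automatic. The second can fail.

\begin{proposition}\label{prop:alm}
(i) Under Assumption \ref{ass}, there is $\gamma>0$ such that $\dist(X,\Omega_P)\le\norm G/\gamma$ whenever $G\in\partial F(X)$ and $\norm G<\gamma$. The ALM for $(D)$, with exactly solved subproblems and nondecreasing penalties $\sigma_k>0$, reaches $\Res\le\varepsilon$ in $O(\log(1/\varepsilon))$ outer iterations.

(ii) For problem \eqref{eq:ex} with any $d\ge1$, the operator $\cT_l$ has no Lipschitz error bound at the origin.
\end{proposition}

\begin{proof}
(i) For feasible $X$ we have $F(X)-\min F=P(X)-\ip{\bar S}X$. Let $\delta=\dist(X,\Omega_P)$. Since $\Omega_P$ is compact, Proposition \ref{prop:eb}(i) gives $F(X)-\min F\ge\gamma\delta^2$ for $\delta\le1$. By convexity,
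\[
\gamma\min\{\delta^2,\delta\}\le F(X)-\min F\le\norm G\,\delta\qquad\text{for all }G\in\partial F(X).
\]
This proves the error bound.

The exact ALM is the proximal point method for $F$ \cite{Rock76}. Hence
\[
\dist(X^{k+1},\Omega_P)^2+\norm{\Delta X^{k+1}}^2\le\dist(X^k,\Omega_P)^2,\qquad-\Delta X^{k+1}/\sigma_k\in\partial F(X^{k+1}).
\]
As in \cite{Luque}, the error bound now shows that the distance eventually contracts by the factor $(1+\gamma^2\sigma_0^2)^{-1/2}$. The optimality conditions of the subproblem give $\Res(X^{k+1},\nu^{k+1},S^{k+1})=\norm{\Delta X^{k+1}}/\sigma_k$, which therefore decays geometrically.

(ii) Take a run from Theorem \ref{thm:lower}. By \eqref{eq:sys} and \eqref{eq:rk}, the value of $\cT_l$ at $(Y^k,W^k,S^k)$ contains an element of norm $O(k^{-1-\alpha})$. The distance from this triple to the KKT point is $\gtrsim k^{-\alpha}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

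For feasible cssLasso problems with a nonzero regularizer, the nullity of the generalized Hessian determines the worst-case exponents of the semi-proximal ADMM with fixed parameters. The residual is always $o(1/k)$. However, a single equality constraint can already force order $\varepsilon^{-2/3}$ iterations, while the exact ALM needs only logarithmically many outer iterations.

These statements are asymptotic, and their constants depend on the instance. The comparison does not count the Newton steps inside the ALM. Sublinear convergence requires both a singular $\widehat H$ and a critical block, and we do not claim that the test problems of \cite{WT} have both.

\end{document}
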